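# Discovering Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal experiments can reveal which parts of a system are agents and what they want. We ask whether they can also reveal which agents steer the adaptation of which others. We study causal games in which agents commit to decision rules in an unknown order and own unknown utility nodes, which need not be descendants of their decisions. When interventions are rich enough, experiments determine exactly two things: a graphically defined set of *effective goals*, and a *leadership forest* on the agents. For a broad class of games, we recover both from polynomially many experiments with yes/no outcomes. We also show that a rich system is a mechanised structural causal model exactly when its forest has no edges. Finally, an agent can control all the others while being invisible to every experiment that holds even one policy fixed.

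## 1 Introduction

When two systems adapt to each other, which of them is in charge? A recommender may fit itself to its user's tastes, or it may choose what to show because of how those tastes will shift. A model may be shaped by its overseer, or it may act so as to shape the oversight. The two cases can have the same causal graph and the same objectives. They differ in who anticipates whose adaptation, and this matters for safety.

Kenton et al. (2022) discover agents and their goals by intervening on mechanisms. Their experiments fix every mechanism but one and watch the remaining one respond. No agent can steer a policy that is held fixed, so these experiments give the same results whoever is in charge. They also miss goals that an agent can reach only through the adaptation of others, a gap that Kenton et al. leave open in their Section 4.6.2.

We ask: *which facts about who anticipates whom can be discovered at all, and by which experiments?* We answer this for agents that commit one after another, and in that setting we also close the gap.

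Our first contribution is a sound and complete graphical criterion for when two such systems are indistinguishable (Theorems 1 and 2). Our second is an algorithm that recovers everything identifiable (Theorem 3). Our third is an exact condition for when mechanised structural causal models (SCMs) can describe such a system (Theorem 4).

### 1.1 Example

A recommender chooses a topic to show, and a user chooses a topic to take an interest in. Each has its own utility node, which pays 1 if the topics agree. Other things being equal, the recommender picks politics and the user picks sport.

If we fix either policy, the other adapts to match it. We therefore discover two agents that respond to each other symmetrically. Now leave both free. If the recommender commits first, both end up with politics. If the user commits first, both end up with sport. So the order can be discovered, but only by letting both mechanisms respond at once.

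If instead the user's utility were not downstream of the recommender, the two orders would agree in every environment.

### 1.2 Other Accounts of Leadership

Commitment has been studied from several directions.

- *Game theory* computes optimal commitments for a given order (von Stackelberg, 1934; Conitzer and Sandholm, 2006), or for a given network of optimisers (Laine, 2024).
- *Causal games* represent a commitment as an intervention on a decision rule in a known game (Hammond et al., 2023; Mishra et al., 2024; Karbing et al., 2026). MacDermott et al. (2023) classify decision theories by, among other things, whether they account for a rule's influence on other mechanisms.
- *Order sensitivity* asks whether commitments, or their order, change the outcome for given payoffs (Landis and Schwartzbach, 2023; Liu et al., 2026).
- *Leadership inference* estimates which of two agents with known objectives is leading (Khan and Fridovich-Keil, 2024).

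Here there may be any number of agents, and both the goals and the order are unknown. To our knowledge, the identifiable part of such a system has not been characterised before.

### 1.3 What do we consider a leader

Committing first need not involve an announcement. A slow learner whose partner re-adapts between its updates acts as a first mover (Zrnic et al., 2021). Nor is every early mover a leader. Roughly, $A$ *leads* $B$ if influence can travel from $A$ to $B$ and back through agents that commit after $A$. These will turn out to be exactly the precedences that experiments can establish.

### 1.4 Outline

Section 2 fixes notation. Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 discusses limits and related literature.

## 2 Background

We use causal games (Koller and Milch, 2003; Hammond et al., 2023) on a known directed acyclic graph with finite domains. There is a set $N$ of $n$ candidate agents, each with one decision $D_A$. There are also $m$ candidate utility nodes among the non-decisions. Each has a real *payoff*, which is a function of its outcome. The *scope* $e_U$ of such a node $U$ is the set of agents whose decisions are ancestors of $U$.

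An *environment* is a setting of all non-decision mechanisms. In a fixed environment, the expected payoff of $U$ depends only on the decision rules of the agents in $e_U$.

Each agent has a known finite list of decision rules. As in Assumption 3 of Kenton et al., it breaks ties by taking the first optimal rule. A rule's position $0,1,2,\dots$ in the list is its *rank*, and the rule of rank 0 is the *default*.

## 3 Algorithms for Discovering Leaders

### 3.1 Hierarchies and signatures

**Definition 1 (Hierarchy).** A *hierarchy* $M$ consists of a total order $\prec$ on $N$ and at most one owner for each candidate utility node. The nodes an agent owns are its *goals*. Its utility is the sum of their expected payoffs.

An *experiment* sets an environment, leaves a set $S\subseteq N$ *free*, and *freezes* the other agents at chosen rules. The free agents then commit in order. Each knows the environment and all earlier commitments, anticipates the later ones, and takes its first optimal rule. The resulting profile is the *response*. Two hierarchies are *equivalent* if they give the same response to every experiment.

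We write $M_S$ for the restriction of the order and the goals to $S$, with the other agents always frozen. All definitions and results apply to restrictions too.

**Definition 2 (Effective goals).** Build a directed graph $\Gamma$ on $N$ by treating the free agents from last to first. Let $F(A)$ consist of $A$ and the agents reachable from $A$ by a path whose other vertices are all free and later than $A$. A goal $U$ of $A$ is *effective* if $e_U$ meets $F(A)$. For each such goal, draw $B\to A$ for all $B\in e_U\setminus\{A\}$.

This is well defined because $F(A)$ uses only edges into later agents. A goal downstream of its owner's decision is always effective. Other goals may be effective for some orders and not for others.

**Definition 3 (Signature).** Let $C(A)$ be the strongly connected component of $A$ in the subgraph of $\Gamma$ on $A$ and the later free agents. Agent $A$ *leads* the other members of $C(A)$. The *signature* of a hierarchy consists of its effective goals, their owners, and the sets $C(A)$.

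We use four elementary facts.

- **(E1)** The effective goals of $A$ and the set $C(A)$ depend only on the restriction to $A$ and the later free agents.
- **(E2)** An effective goal stays effective if we free more agents or add goals. The effective goals do not change if we delete ineffective goals, or freeze an agent that has no goals.
- **(E3)** The scope of an effective goal of $A$ meets $C(A)$. A strongly connected set of free agents with first member $A$ lies in $C(A)$.
- **(E4)** Two hierarchies with the same $\Gamma$ have the same sets $C(A)$ if and only if every strongly connected set has the same first member in both.

Facts (E1) and (E2) follow by induction from the last agent, noting that an agent without goals has no incoming edges. For (E3), a member of $e_U\cap F(A)$ either is $A$ or has an edge to $A$, and the second statement is immediate. Fact (E4) follows from (E3), since $C(A)$ is itself strongly connected with first member $A$.

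By (E3), any two of the sets $C(A)$ are nested or disjoint. So "leads" is the ancestor relation of a forest, the *leadership forest*. To draw it, make the first member of each strongly connected component a root, delete it, and recurse within that component.

**Lemma 1 (Reordering).** Suppose $\prec'$ puts every agent before those it leads in $M$. Then the hierarchy $M'$ with order $\prec'$ and only the effective goals of $M$ has the same signature as $M$.

*Proof.* We show by induction on $|C(A)|$ that every goal $U$ of $A$ in $M'$ is effective. By (E3), some path in $C(A)$ runs from $A$ to $e_U$. Each other vertex $B$ on it follows $A$ in $\prec'$ and has $|C(B)|<|C(A)|$, so the edges into $B$ are present in $M'$. Hence $U$ is effective, and the two graphs coincide. The $\prec$-first member of a strongly connected set leads its other members, so it is also $\prec'$-first. Now apply (E4). ∎

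### 3.2 Soundness

At any stage of an experiment, call the frozen agents and those that have moved *committed*, and the others *pending*. A committed agent $B$ *feeds* $W$ if $B=W$, or if $\Gamma$ has a path from $B$ to $W$ whose other vertices are all pending.

**Lemma 2 (Dependence).** In a fixed environment and at any stage, the final rule of $W$ depends only on the rules of the agents that feed $W$. An agent's move never affects the expected payoff of its ineffective goals, and deleting these goals changes no response.

*Proof.* Use backward induction on the stage. Let $A$ be next to move. Once it has moved, it feeds exactly $F(A)$. By induction, its ineffective goals do not depend on its move.

An effective goal $U$ depends only on that move and on the other committed agents that feed $e_U$. Each of these fed $A$ before the move, because $e_U\setminus\{A\}$ consists of parents of $A$. So the move depends only on agents that fed $A$. Substituting it proves the first claim at the earlier stage.

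Finally, by (E2), a goal that is ineffective in $M$ is ineffective in every restriction. It only ever adds a constant to its owner's objective. ∎

**Theorem 1 (Soundness).** In every causal game, hierarchies with the same signature are equivalent.

*Proof.* Delete the ineffective goals. The hierarchies now have the same goals, and each agent's utility depends only on its own rule and those of its parents in $\Gamma$. We induct on the size of the free set $S$.

If $S$ is strongly connected in $\Gamma$, it has the same first member in both orders, by (E4). After each move of that agent, the others respond identically by induction. So its move is the same too.

Otherwise, split $S$ into non-empty sets $S_1,S_2$ with no edge from $S_2$ to $S_1$. Under either order, backward induction shows that each agent in $S_1$ ignores the moves of $S_2$ and plays as if $S_2$ were frozen. The agents in $S_2$ therefore cannot alter what $S_1$ plays, and they play as if $S_1$ were frozen at that outcome. Apply the induction hypothesis to $S_1$ and then to $S_2$. ∎

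### 3.3 Rich games and relays

The converse needs a sufficient supply of environments.

**Definition 4 (Richness).** A game is *$q$-rich* if every agent has at least $q$ rules and the following holds. For any functions $g_U:\{0,\dots,q-1\}^{e_U}\to\{0,1\}$, there is an environment in which:

1. all payoffs are 0 or 1;
2. $U$ pays $g_U$ of the ranks in $e_U$ whenever these are all below $q$;
3. $U$ always pays 0 if $g_U\equiv0$. We then say that $U$ is *switched off*.

**Assumption 1.** The first $2^n$ rules of each agent are constant rules with distinct actions. For every $A\in e_U$, some directed path from $D_A$ to $U$ avoids all other decisions. Non-decision mechanisms can be set freely, and non-decision nodes have enough outcomes to record all actions along with a payoff of 0 or 1.

Agents may observe each other under this assumption, and their actions need only be $n$-bit strings.

**Lemma 3.** Assumption 1 implies $2^n$-richness. Moreover, for every graph and every $q$, some choice of domains and lists makes the game $q$-rich.

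*Proof.* Under Assumption 1, let each non-decision node record the actions that reach it along paths avoiding other decisions. The payoff of $U$ can then be any function of the actions in $e_U$. Read the action of rule $r<2^n$ as rank $r$, and any other action as rank 0.

For an arbitrary graph, let every outcome contain a partial table from $N$ to $\{0,\dots,q-1\}$. Non-decisions merge their parents' tables, resolving conflicts in a fixed way. The rule of rank $r<q$ for $A$ does the same and adds the entry $(A,r)$. If all agents in $e_U$ use such rules, $U$ receives their ranks. ∎

Under Assumption 1, we always use the environments from the first half of this proof.

We now build environments in which agents pass on an alarm. The difficulty is that a goal may see its owner only through later agents, who are also carrying the incoming alarm. We give each agent its own binary digit to keep these apart.

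Put $q=2^n$. Take a hierarchy on a set $L$ of free agents, and numbers $\nu(B)\in\{1,\dots,n\}$ that increase along its order. Read each rank $r<q$ as a *signal*

$$
s_B=\begin{cases}
\min(r,1) & B\notin L,\\
1+(2r-1)2^{-\nu(B)} & B\in L,\ 1\le r\le 2^{\nu(B)-1},\\
0 & \text{otherwise.}
\end{cases}
$$

A non-zero signal of $B\in L$ lies in $(1,2)$, and its last non-zero binary digit is digit $\nu(B)$ after the point. Let $s_U$ be the largest signal in $e_U$. Empty maxima are 0 throughout.

To *install relays* on $L$, let each effective goal $U$ of each $B\in L$ pay 1 exactly when $s_U=0$ or digit $\nu(B)$ of $s_U$ is 1. The other payoffs are arbitrary.

**Lemma 4 (Relays).** Install relays on $L$, and let $0\le t\le n$. Suppose the agents outside $L$, and those in $L$ numbered at most $t$, have committed to ranks below $q$. Let $p_W$ be the largest signal of an agent that feeds $W$. Then every $W$ ends with a rank below $q$, and

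$$p_W\le s_W<p_W+2^{-t},\qquad s_W=0\ \text{ if }p_W=0.$$

*Proof.* Use downward induction on $t$. For $t=n$, nobody is pending. The step from $j$ to $j-1$ is trivial unless some $B\in L$ has number $j$. Let the values $p_W$ refer to the stage before $B$ moves.

Suppose $B$ picks a rank below $q$, with signal $s$. For an effective goal $U$ of $B$, let $p_U$ be the largest signal of an agent other than $B$ that then feeds a member of $e_U$. We have $p_B=\max_U p_U$, and each $p_U$ is a multiple of $2^{-(j-1)}$.

Since $U$ is effective, $B$ also feeds a member of $e_U$. By induction, $s_U$ truncated after digit $j$ equals $\max(s,p_U)$, and $s_U=0$ if this is zero. Hence $U$ pays 1 exactly when $s\ge p_U$.

No rule earns more than 1 from a goal, and ineffective goals do not matter. So $B$ takes the first rank with $s\ge p_B$. Its signal is 0 if $p_B=0$, and $p_B+2^{-j}$ otherwise. This move raises each $p_W$ by between 0 and $2^{-j}$, and leaves zeros unchanged. The bounds for $j$ now give those for $j-1$. ∎

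Call an agent outside $L$ a *source* if it is frozen at a non-default rule. A *route* to $U$ is a directed walk from a source to a member of $e_U$, possibly of length zero, whose other vertices are in $L$.

**Lemma 5 (Alarms).** Install relays on $L$, and let $0\le t\le n$.

1. If the sources have ranks below $q$, then $s_U\ge1$ if there is a route to $U$, and $s_U=0$ otherwise.
2. If in addition some route to $U$ visits a member of $L$ numbered at most $t$, then $s_U\ge1+2^{-t}$.
3. Under Assumption 1, if no route to $U$ visits such a member, then $s_U<1+2^{-t}$, whatever rules the sources use.

*Proof.* Part 1 is Lemma 4 at stage 0.

For part 2, take the last such member on the route. Its signal is non-zero by Lemma 4 at stage 0, and so is at least $1+2^{-t}$. At stage $t$ it feeds a member of $e_U$, and Lemma 4 applies again.

For part 3, a source's signal is read from its action. It may depend on other agents' actions, but it is always 0 or 1. Redefine $p_W$ and $p_U$ to count only committed members of $L$. We repeat the induction of Lemma 4, now claiming that pending agents use ranks below $q$ and that

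$$p_W\le s_W<\max(1,p_W)+2^{-t}.$$

The truncation of $s_U$ still equals $\max(s,p_U)$ whenever this exceeds 1. If $p_B>1$, agent $B$ therefore picks $p_B+2^{-j}$ as before. If $p_B=0$, rank 1 makes all its effective goals pay, so its signal is $0$ or $1+2^{-j}$. In both cases, each new $p_W$ lies between the old $p_W$ and $\max(1,p_W)+2^{-j}$. This completes the induction.

At stage $t$, the hypothesis says that no committed member of $L$ feeding $e_U$ is reachable from a source. By Lemma 2, these agents play as if there were no sources, and so have signal 0. Thus $p_W=0$ on $e_U$, and the bound follows. ∎

If every goal has its owner in its scope, two ranks suffice for part 1. Take signals equal to ranks in $\{0,1\}$, and let a goal $U$ of $B$ pay when $s_B=s_U$. Again $U$ pays exactly when $s\ge p_U$, and the same induction gives $s_W=p_W$.

### 3.4 Completeness

**Theorem 2 (Completeness).** In a $2^n$-rich game, equivalent hierarchies have the same signature. If every goal in both hierarchies is a descendant of its owner's decision, 2-richness suffices.

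*Proof.* Suppose $M$ and $M'$ have different signatures. Take a minimal $S$ for which the signatures of $M_S$ and $M'_S$ differ. We separate them by an experiment with free set $S$. The other agents are frozen at their defaults, and all nodes not mentioned are switched off. We use only part 1 of Lemma 5, so the proof covers both claims.

**Different effective goals.** Say $U$ is an effective goal of $A$ in $M_S$ but not in $M'_S$. Then $A$ is first in $M_S$. Otherwise we could remove the first agent, and (E1), minimality and (E2) would make $U$ an effective goal of $A$ in $M'_S$.

Install relays for $M_{S\setminus\{A\}}$, and let $U$ pay when $s_U\ge1$. In $M$, agent $A$ earns 0 from rank 0 and 1 from rank 1, so it picks rank 1. In $M'$, the relay goals belong to other agents, by minimality. Every goal of $A$ is thus switched off or ineffective, and $A$ picks rank 0.

**Same effective goals.** Now both hierarchies have the same graph $\Gamma$. By (E4), some strongly connected $T\subseteq S$ has different first members in the two orders. Let $A$ be first in $M_S$, and $B$ first in $M'_S$.

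If $T$ missed $A$, it would be strongly connected in the graph of $M_{S\setminus\{A\}}$ by (E1). This contradicts minimality and (E4). So $A\in T$, and likewise $B\in T$. Hence $A\ne B$, and there are paths between them in both directions.

Let $R=S\setminus\{A,B\}$. By minimality, $M_{S\setminus\{A\}}$ has the signature of $M'_{S\setminus\{A\}}$, in which $B$ is first. With (E1), this has two consequences:

- The members of $R$ have the same effective goals in $M_S$ as in $M'_R$, and so as in $M_R$.
- The scope of every effective goal of $B$ is reachable from $B$ through $R$.

The last edge of a simple path from $A$ to $B$ comes from an effective goal $U_B$ of $B$. Its scope is therefore reachable through $R$ from both $A$ and $B$, allowing paths of length zero. By symmetry, $A$ has such a goal $U_A$.

Install relays for $M_R$. Let each of $U_A,U_B$ pay when its largest signal is at least 1. If $A$ and $B$ pick ranks below $q$ before $R$ moves, both are paid exactly when at least one of them leaves its default. This is a volunteer's dilemma (Diekmann, 1985).

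Suppose that in $M$, agent $A$ picks rank 0. By Theorem 1, the others respond as in $M'_{S\setminus\{A\}}$. There $B$ moves first and picks rank 1, which gives $A$ its maximum utility. So $(A,B)$ has ranks $(0,1)$ in $M$. By symmetry, it has ranks $(1,0)$ in $M'$. ∎

**Corollary 1.** In a $2^n$-rich game, $A$ owns $U$ in every hierarchy equivalent to $M$ if and only if $U$ is an effective goal of $A$. Likewise, $A$ precedes $B$ in every such hierarchy if and only if $A$ leads $B$.

*Proof.* Theorem 2 gives both "if" directions. For the converses, use Theorem 1 and Lemma 1. If $A$ does not lead $B$, some linear extension of the forest puts $B$ before $A$. ∎

### 3.5 Discovering the signature

Theorem 2 suggests searching over all subsets of agents. A polynomial number of experiments is in fact enough.

The algorithm keeps a set $K$ of *recorded* goals with their owners, and a set $P$ of pairs $(A,B)$ known to satisfy $A\prec B$. Its guess at the order is a bijection $\nu:N\to\{1,\dots,n\}$ with $\nu(A)<\nu(B)$ for all $(A,B)\in P$.

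A set $S$ is *closed* if $A\in S$ and $(A,B)\in P$ imply $B\in S$. An agent $A\in S$ is *minimal* in $S$ if no $B\in S$ has $(B,A)\in P$. Removing a minimal agent leaves a closed set closed.

**Definition 5 (Probe).** Let $A\in S$, and let $U$ be unrecorded or recorded for $A$. The *probe* $(S,A,U)$ is the following experiment.

- Freeze $N\setminus S$ at the defaults.
- Give the agents in $S\setminus\{A\}$ relay signals according to $\nu$, and give their recorded goals relay payoffs. The signal of $A$ is $\min(r,1)$.
- If $U$ is unrecorded, let it pay when $s_U\ge1$. If it is recorded, let it pay when $s_U\ge1+2^{-\nu(A)}$.
- Switch off all other candidate utility nodes.

The probe *fires* if some agent leaves its default. A set $S$ fires if some probe on $S$ does.

The first kind of probe looks for a new goal. The second asks whether $A$ can get an echo from an agent that was thought to precede it.

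**Algorithm 1 (Leader Discovery).**

1. Set $K\gets\varnothing$ and $P\gets\varnothing$.
2. Choose $\nu$ compatible with $P$.
3. If $N$ does not fire, output the signature of the hierarchy $(K,\nu)$ and stop.
4. Set $S\gets N$. While $S\setminus\{A\}$ fires for some $A$ minimal in $S$, remove that $A$ from $S$.
5. Find a firing probe $(S,A,U)$ with $A$ minimal in $S$.
6. Record $U$ for $A$. Add $(A,B)$ to $P$ for every $B\in S\setminus\{A\}$. Return to step 2.

Let $M$ be the true hierarchy. The algorithm maintains the following invariant.

> **(I)** All recorded owners and pairs are true. Each recorded goal is effective in $M_S$ for every closed $S$ containing its owner.

Call $A$ *faulty in $S$* if, in $M_S$, it has an unrecorded effective goal or leads an agent with a smaller number. By (E1), this depends only on $A$ and the later members of $S$. If a closed set $S$ has no faulty agent, then (I) and Lemma 1 show that $M_S$ has the signature of $(K,\nu)_S$.

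**Lemma 6 (Probes).** Suppose Assumption 1 and (I) hold, and $S$ is closed.

1. If $U$ is unrecorded and $(S,A,U)$ fires, then $U$ is effective in $M_S$. Unless $A$ owns $U$, it is also effective in $M_{S\setminus\{A\}}$.
2. Suppose no agent after $A$ is faulty in $S$. If $A$ is faulty, some probe $(S,A,U)$ fires. If such a probe fires with $U$ recorded, then $A$ leads an agent with a smaller number.
3. The set $S$ fires if and only if it has a faulty agent.

*Proof.* When everyone keeps the default, all relay goals pay 1.

**Part 1.** Delete the switched-off goals. If $U$ is not effective in what remains, delete it too, by Lemma 2. The default profile then gives every agent its maximum utility, and by backward induction nobody leaves it. So a firing probe requires $U$ to be effective in what remains. If $A$ does not own $U$, it has no goals left and can be frozen. Both claims now follow from (E2).

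**Part 2.** Consider a probe in which $A$ truly owns $U$. Every other agent gets its maximum utility at the default profile. By backward induction, the probe fires exactly when $A$ can make $U$ pay after all earlier agents have kept their defaults.

The set $L$ of members of $S$ after $A$ is closed and has no faulty agent. By Theorem 1, it responds as $(K,\nu)_L$ does. Lemma 5 therefore applies to $L$, with $A$ as the only source.

If $U$ is unrecorded and effective, rank 1 makes it pay. If $U$ is recorded, parts 2 and 3 of Lemma 5 show that the probe fires exactly when some route from $A$ to $U$ visits an agent with a smaller number.

Recorded goals are effective by (I). Also, the agents that $A$ leads are exactly the members of $L$ on routes from $A$ to its effective goals. This gives the second claim. It also gives the first, since a faulty $A$ either has an unrecorded effective goal or has such a route to a recorded one.

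**Part 3.** If some agent is faulty, apply part 2 to the last one. If none is, parts 1 and 2 rule out both kinds of firing probe. ∎

**Theorem 3 (Correctness of Algorithm 1).** Under Assumption 1, Algorithm 1 outputs the true signature after $O(n^3m(n^2+m))$ probes.

*Proof.* Assume (I) at the start of a round. If the algorithm stops, $N$ has no faulty agent and the output is correct.

Otherwise, step 4 ends with a closed set $S$ that has a faulty agent, while $S\setminus\{A\}$ has none for any minimal $A$. The true first member $A^*$ of $S$ is minimal. By (E1), it is therefore the only faulty agent in $S$. By Lemma 6(2), step 5 finds a probe. We claim that any probe $(S,A,U)$ it finds has $A=A^*$, with $U$ an effective goal of $A$ in $M_S$.

**Recorded $U$.** By Lemma 6(2), $A$ leads some $B$ with $\nu(B)<\nu(A)$. So $A$ is faulty and equals $A^*$. The goal is effective by (I), and the pair $(A,B)$ is not yet in $P$.

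**Unrecorded $U$.** By Lemma 6(1), $U$ is effective in $M_S$. Its owner is faulty, and so is $A^*$. If $A\neq A^*$, then $U$ is also effective in $M_{S\setminus\{A\}}$. That set has no faulty agent, which is a contradiction.

Step 6 thus records only true facts. Afterwards, every closed set containing $A$ contains $S$, so (E2) preserves (I). Each round adds a goal or a pair, so there are at most $m+\binom n2$ rounds before the last. A round tests $O(n^2)$ sets, with at most $nm$ probes each. ∎

The experimenter never needs to measure a policy in full. It is enough to see whether anyone has changed policy.

### 3.6 When is a hierarchy a mechanised SCM?

Fix an environment, and let $f_A(\pi_{-A})$ be the response when only $A$ is free. In an SCM over mechanisms, this experiment measures the structural equation for the rule of $A$. So a hierarchy can be such an SCM only if its responses solve

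$$\pi_A=f_A(\pi_{-A})\quad\text{for all free }A. \tag{1}$$

**Theorem 4.** In a $2^n$-rich game, the following are equivalent.

1. No agent leads another.
2. In every experiment, the response is the unique solution of (1).
3. In every experiment, the response is a solution of (1).

*Proof.* If nobody leads, $\Gamma$ is acyclic by (E3). After deleting ineffective goals, (1) is an acyclic system. The splitting argument of Theorem 1 shows that the response solves it in topological order. So statement 1 implies 2, which implies 3.

Suppose $A$ leads someone. Then some effective goal $U$ of $A$ has a member $W\ne A$ of $C(A)$ in its scope. Free $A$ and the later agents, and freeze the rest at their defaults. Install relays on the later agents, let $U$ pay when $s_W\ge1$, and switch off everything else.

By Lemma 4, $A$ picks rank 1 and $U$ pays. Once the others are frozen at their chosen rules, however, rank 0 also makes $U$ pay. So $f_A$ returns rank 0, and the response violates (1). ∎

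That a Stackelberg leader need not play a best response is classical. Theorem 4 says exactly which hierarchies exhibit this. It also shows that allowing cyclic SCMs with several solutions, as in Jørgensen et al. (2026), does not accommodate them.

## 4 Examples

### 4.1 Non-descendant utility

The example in Section 4.6.2 of Kenton et al. has agents $A,B$, whose goals have scopes $e_{U^A}=\{B\}$ and $e_{U^B}=\{A,B\}$. Their procedure labels $A$ a chance node.

If $B\prec A$, the goal $U^A$ is ineffective, and by Theorem 1 no procedure could do better. If $A\prec B$, it is effective and $A$ leads $B$. Algorithm 1 first records $U^B$. It then uses $B$ as a relay to discover $U^A$ and the order.

### 4.2 An agent that vanishes when anyone is frozen

Let $A_1\prec\dots\prec A_n$ have parentless decisions with a common domain, where $n\ge2$. For $i\ge2$, the goal of $A_i$ has scope $\{A_{i-1},A_i\}$. The goal of $A_1$ has scope $\{A_n\}$. If each later agent is paid for copying its predecessor, $A_1$ controls them all and gets its favourite outcome.

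Yet its goal is effective only when all $n$ agents are free. By Lemma 2, every experiment that freezes anyone gives the same response as if $A_1$ had no goal at all. Leaving $k$ mechanisms free instead of one is therefore insufficient for every $k<n$.

### 4.3 How much of the order is visible

Suppose the goals are fixed and each is downstream of its owner, so that $\Gamma$ does not depend on the order. In a 2-rich game, we count the distinguishable orders by choosing a root in each strongly connected component and recursing.

| Graph $\Gamma$ | Distinguishable orders |
|---|---|
| Acyclic | $1$ |
| Directed cycle | $n$ |
| Path with edges both ways | $\frac1{n+1}\binom{2n}{n}$ |
| Complete | $n!$ |

The actor-critic graph of Kenton et al. gives a cycle of length two. Its two classes correspond to the actor-led and critic-led algorithms of Zheng et al. (2022).

### 4.4 Breaking Assumptions

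Theorem 2 does need a condition like richness. Let $D_B\to D_A$, and let $D_A$ be the only parent of one goal for each agent. List all constant rules first. The two orders have different forests. In both, however, $A$ picks its first optimal constant rule and $B$ keeps its default, so they are equivalent. Assumption 1 fails here, since every path from $D_B$ to a goal passes through $D_A$.

## 5 Discussion

### 5.1 Scope of the results

We assume exact optimisation, known tie-breaking, one decision per agent, unshared goals and a total order. We do not treat systems that mix leaders with groups of peers playing a Nash equilibrium. Theorem 4 does, however, separate any hierarchy with a leader from a system in which everyone best-responds. We do not know whether $2^n$ actions are necessary for non-descendant goals, and we do not claim that the number of probes is optimal.

### 5.2 Modelling advice

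Testing a system against frozen copies of its users or overseers cannot reveal whether it steers them. Section 4.2 shows that freezing a single intermediary can hide this too. An audit for steering should leave a whole feedback loop free to adapt.

### 5.3 Relationship to Other Literature

The signature plays the role that the Markov equivalence class plays in causal discovery (Verma and Pearl, 1990). The failure in Theorem 4 is a failure of the composition axiom of Galles and Pearl (1998). Settable systems (White and Chalak, 2009) can express it, since their response functions depend on which variables respond together.

The forest is a known combinatorial object. For a fixed $\Gamma$, it is the elimination forest of an unsymmetric matrix (Eisenstat and Liu, 2005), and Lemma 2 parallels the path description of fill-in by Rose and Tarjan (1978). Such forests index the vertices of graph associahedra and nestohedra (Carr and Devadoss, 2006; Postnikov, 2009). What is new here is that this forest, together with the effective goals, is a complete behavioural invariant, and that it can be learned efficiently even though $\Gamma$ depends on the unknown order.

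## 6 Conclusion

For agents that commit in sequence, rich mechanism interventions reveal the effective goals and the leadership forest, and nothing more. Under Assumption 1, polynomially many yes/no experiments recover both. As soon as one agent leads another, the system is no longer determined by how its mechanisms respond one at a time, so its agents must be tested together.
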